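# Total variation in compressed sensing: optimal error bounds from a doubly logarithmic number of Fourier samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study total variation minimization for signals of length $N$ whose gradient is approximately $s$-sparse and whose Fourier samples are incomplete and noisy. Poon proved that $O(s\log N)$ random samples give an error that is optimal up to several logarithmic factors. We remove all of these factors from the signal error and, at the same time, lower the number of samples to $O(s\log s+s\log\log N)$. The convex program is unchanged, but the frequencies are drawn in randomly dilated arithmetic progressions. We also prove that the dependence on $N$ is sharp: already for $s=2$, every Fourier sampling scheme needs order $\log\log N$ samples, whatever the reconstruction method.

## 1 Introduction

Candès, Romberg and Tao [5] showed that total variation minimization exactly recovers a signal with $s$ jumps from $O(s\log N)$ random Fourier coefficients. This paper concerns the stable and robust form of that result, due to Poon [13], which we recall after fixing notation.

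Throughout, $N=2^J\ge4$, $2\le s\le N$, and vectors are indexed by $\mathbb Z_N$. Write $e(\theta)=e^{2\pi i\theta}$ and
$$\hat z(k)=(\mathrm Az)_k=\sum_t z_t\,e(kt/N),\qquad (\mathrm Dz)_t=z_t-z_{t+1},\qquad \|z\|_{TV}=\|\mathrm Dz\|_1 .$$
A sampling pattern $\Omega$ is a list of $m$ frequencies modulo $N$, and $\mathrm P_\Omega\mathrm Az=(\hat z(k))_{k\in\Omega}$. As in sampling with replacement, a frequency listed twice counts as two samples. The projections $\mathrm P_\Delta$ and $\mathrm P_\Delta^\perp$ restrict a vector to $\Delta$ and to its complement. The symbol $\lesssim$ hides a numerical constant. Given $y$ with $\|y-\mathrm P_\Omega\mathrm Ax\|_2\le\sqrt m\,\delta$, we solve
$$\min_{z\in\mathbb C^N}\|z\|_{TV}\quad\text{subject to}\quad\|\mathrm P_\Omega\mathrm Az-y\|_2\le\sqrt m\,\delta. \tag{1}$$

**Theorem 1.1** ([13, Theorem 2.1]). *Fix $x$ and a set $\Delta$ of size $s$, and put $\sigma=\|\mathrm P_\Delta^\perp\mathrm Dx\|_1$. Draw $m\gtrsim s\log(N)(1+\log\epsilon^{-1})$ frequencies, half of them uniformly and half independently with probability proportional to $1/\max\{1,|k|\}$. With probability at least $1-\epsilon$, every minimizer $x^\sharp$ of (1) satisfies*
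$$\|\mathrm Dx-\mathrm Dx^\sharp\|_2\lesssim\delta\sqrt s+\mathcal L_2\frac{\sigma}{\sqrt s},\qquad\frac{\|x-x^\sharp\|_2}{\sqrt N}\lesssim\mathcal L_1\Big(\frac\delta{\sqrt s}+\mathcal L_2\frac\sigma s\Big),$$
*where $\mathcal L_1=\log^2(s)\log(N)\log(m)$ and $\mathcal L_2=\log(s)\log^{1/2}(m)$.*

The rate $\sigma/s$ is that of best nonlinear approximation of functions of bounded variation. Two questions remain.

1. Can $\mathcal L_1$ and $\mathcal L_2$ be removed from the signal error without taking more samples? This is the possible improvement singled out in [13, Remark 2.1].
2. Does such an error bound require $s\log N$ samples?

We show that the factors can be removed, and that the dependence of $m$ on $N$ can simultaneously be lowered from $\log N$ to $\log\log N$, but no further.

### Related results and overview

Stable recovery of images by total variation was established by Needell and Ward [12], and from Fourier samples by Krahmer and Ward [10]. The closest one dimensional result is due to Adcock, Dexter and Xu [1, Corollary 4.2]. For $s\gtrsim\log N$ they obtain the error $\sigma/s+(s^{-1/2}+\sqrt{\log(N)/N})\,\delta$, simultaneously for all $\Delta$, from $O(s\log^2 s\log^2N)$ samples. Their proof uses the restricted isometry property. Burstein, Iosevich and Krause [3] recently lowered the cost of that property for Fourier matrices to $O(s\log(2s)\log(2eN/s))$ rows. No argument based on it can go below order $s\log(N/s)$ [6]. Like [13], we fix $\Delta$ before drawing $\Omega$, and this is what permits fewer samples.

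Siegel [14] determines worst case Fourier recovery rates on Besov balls up to logarithms, which does not address exact recovery of jumps. A doubly logarithmic measurement count also appears in the work of Backurs et al. [2] on the earth mover distance. They use general linear sketches and a search procedure, and their approximation factor grows with the parameters.

Several tools are borrowed. Hashing by random dilations comes from sparse Fourier algorithms [7, 8]. Peak kernels, and the splitting into near and far regions, come from super-resolution [4, 15]. Lemma 4.2 is a simple one-sided form of the entropic descent argument of [3]. Lemma 4.7 is a variant of Kapralov's theorem [9] that $O(s)$ Fourier samples suffice to estimate a vector on a known support. We prove the versions that we need.

Section 2 states the results, Section 3 explains them, and Section 4 contains the proofs.

## 2 Main results

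### 2.1 Optimal error bounds from fewer samples

**Definition 2.1.** Let $K\ge s\log N$. Let $W\in\mathbb N$, $C_1$ and $C_2$ be large numerical constants, chosen in this order, and set
$$B=2W^2s,\quad Q=\lceil C_1K^{36}\rceil,\quad L=4QB,\quad R=\lceil C_2\log K\rceil,\quad M=sR.$$
Draw, independently and uniformly, an odd residue $a$ modulo $N$, odd integers $\alpha_r,\alpha_i'\in[1,2Q]$, and vectors $\gamma^r\in\{-L,\dots,L\}^2$. The *basic pattern with parameter $K$* is the concatenation of the following lists.

- $\Omega_0$ contains $-M,\dots,M$. For each $i\ge1$ with $2^{i-1}M<\min\{s^2,N/2\}$, it also contains $\lceil2^{-i/2}M\rceil$ independent uniform elements of the band $\{k:2^{i-1}M<|k|\le2^iM\}$.
- $\Omega_1$ contains $a\alpha_rk+\gamma_1+a\gamma_2$ for $1\le r\le R$, $|k|<B$ and $\gamma\in\{0,\pm\gamma^r,\pm(L/4,0),\pm(0,L/4)\}$.
- $\Omega_2$ contains $k\pm b$ for $k\in\Gamma$ and $b\in\mathcal B$, where
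$$\Gamma=\big(a\alpha_i'k:\ 0\le i\le\log_8s,\ |k|<\lceil4^{-i}B\rceil\big),\qquad\mathcal B=\big\{\lfloor y_i/2\rfloor:\ i\ge0,\ y_i:=2^{(8/7)^i}\le N\big\}.$$
- $\Omega_3$ is present only if $K=N^2$. It consists of $M$ independent uniform draws from an auxiliary list of $M^3$ independent uniform frequencies.

Since $|\Gamma|\lesssim s$ and $|\mathcal B|\lesssim\log\log N$, the pattern has a deterministic length $m_0\asymp s\log K$.

**Theorem 2.2.** *Let $\epsilon\in(0,1)$. Let $\Omega$ consist of $\lceil8\log\epsilon^{-1}\rceil$ independent basic patterns with $K=s\log N$, so that*
$$m\lesssim s\,(\log s+\log\log N)(1+\log\epsilon^{-1}).$$
*For each $\Delta\subset\mathbb Z_N$ with $|\Delta|\le s$, the following holds with probability at least $1-\epsilon$. For all $x\in\mathbb C^N$, $\delta\ge0$ and $y$ with $\|y-\mathrm P_\Omega\mathrm Ax\|_2\le\sqrt m\,\delta$, every minimizer $x^\sharp$ of (1) satisfies*
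$$\frac{\|x-x^\sharp\|_2}{\sqrt N}\lesssim\frac\delta{\sqrt s}+\frac{\|\mathrm P_\Delta^\perp\mathrm Dx\|_1}{s}. \tag{2}$$

**Remark 2.1.** No separation of $\Delta$ and no randomness of the signs is assumed. The number of samples never exceeds the order required by Theorem 1.1, and it is of smaller order whenever $s=N^{o(1)}$. Moreover, once $\Delta$ is fixed, a single event serves all signals $x$.

With the full budget of Theorem 1.1, the gradient estimate improves too.

**Theorem 2.3.** *Take $K=N^2$ in Theorem 2.2, so that $m\lesssim s\log(N)(1+\log\epsilon^{-1})$, and put $\sigma=\|\mathrm P_\Delta^\perp\mathrm Dx\|_1$. Then (2) holds together with*
$$\|x-x^\sharp\|_{TV}\lesssim\delta\sqrt s+\sigma,\qquad\|\mathrm Dx-\mathrm Dx^\sharp\|_2\lesssim\min\{\sqrt s,\sqrt{\log m}\}\Big(\delta+\frac\sigma{\sqrt s}\Big).$$

### 2.2 The dependence on $N$ is sharp

Let $\sigma_2(x)=\min_{|\Delta|=2}\|\mathrm P_\Delta^\perp\mathrm Dx\|_1$.

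**Theorem 2.4.** *Let $N$ be sufficiently large and $1\le C_0\le\exp(\sqrt{\log N})$. Let $\Omega$ be any random list of $m\ge1$ frequencies, independent of the signal. Let $x^\sharp$ be obtained from $\Omega$ and $\mathrm P_\Omega\mathrm Ax$ by any method, possibly randomized.*

*(i) If for each $x$ we have $\|x-x^\sharp\|_2/\sqrt N\le C_0\sigma_2(x)$ with probability at least $0.9$, then $m\gtrsim\log\log N$.*

*(ii) If for each $x$ we have $\|\mathrm Dx-\mathrm Dx^\sharp\|_2\le C_0\sigma_2(x)$ with probability at least $0.9$, then $m\log(2C_0m)\gtrsim\log N$.*

**Remark 2.2.** For every fixed $s\ge2$, the number of Fourier samples needed for (2) is therefore of exact order $\log\log N$. By (ii), no comparable $\ell^2$ gradient estimate can be added to Theorem 2.2.

## 3 Explanation of the results

### 3.1 Why two logarithms appear

This paragraph is only heuristic. Suppose that $\sigma=1$ and that the signal has a jump of unknown height $H\gg1$. Misplacing the jump by a fraction $\tau$ of the period costs $H\sqrt\tau$ in (2), so it must be located to accuracy $H^{-2}$. A frequency $b$ locates it to accuracy $1/(bH)$, but only modulo $1/b$. We therefore need a frequency $b\gtrsim H$, and smaller frequencies, in ratios at most $H$, to resolve the ambiguity. The sequence $b,b^{8/7},b^{(8/7)^2},\dots$ does this for all $H$ at once, and it reaches $N$ in $O(\log\log N)$ steps.

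### 3.2 The price of the power law density

Some change of sampling scheme is necessary to obtain (2).

**Proposition 3.1.** *Draw $\Omega$ as in Theorem 1.1 with $m\asymp s\log N$ and $N\ge s^3$. Let $x_t=e(-t/N)$ and $\delta=0$. With probability tending to one as $s\to\infty$, some minimizer of (1) satisfies $\|x-x^\sharp\|_2/\sqrt N\gtrsim\log(s)\|x\|_{TV}/s$.*

*Proof.* Let $k_0=\lceil Cs/\log s\rceil$ with $C$ large. For $k_0\le k\le2k_0$, the power law samples miss the pair $\{1-k,1+k\}$ with probability at least $s^{-1/2}$. These events are pairwise negatively correlated, so by Chebyshev's inequality one of them occurs with probability $1-o(1)$. Also with probability $1-o(1)$, we have $1\in\Omega$ and the uniform samples miss $[-3k_0,3k_0]$.

For such a $k$, let $x^\sharp$ have mean zero and gradient $(1+\cos(2\pi kt/N))(\mathrm Dx)_t$. It is feasible. Its total variation equals $\|x\|_{TV}=|\widehat{\mathrm Dx}(1)|$, which is a lower bound for every feasible vector. Its Fourier coefficient at $1+k$ gives $\|x-x^\sharp\|_2/\sqrt N\gtrsim\|x\|_{TV}/k$. ∎

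## 4 Proofs

Write $\langle\theta\rangle$ for the distance from $\theta$ to $\mathbb Z$, and $\|\hat z\|_\Omega=\|\mathrm P_\Omega\mathrm Az\|_2$. Until Section 4.5, $\Omega$ is one basic pattern and $\Delta$ is fixed. For $z\in\mathbb C^N$ put
$$h=\mathrm Dz,\qquad G=\|\mathrm P_\Delta^\perp h\|_1-\|\mathrm P_\Delta h\|_1,\qquad\Theta=\max\{G,0\}+R^{-1/2}\|\hat z\|_\Omega .$$
Since $\hat h(k)=(1-e(-k/N))\hat z(k)$, we have $\|\hat h\|_\Omega\le2\sqrt R\,\Theta$. The upper bounds follow from one statement.

**Proposition 4.1.** *With probability at least $3/4$, every $z\in\mathbb C^N$ satisfies $\|z\|_2/\sqrt N\lesssim\Theta/s$ and, if $K=N^2$, also*
$$\|h\|_1\lesssim\Theta,\qquad\|h\|_2\lesssim\sqrt{\log(M)/s}\;\Theta .$$

The usual route is to bound $\|h\|_1$ and then apply a Poincaré inequality. Theorem 2.4(ii) closes that route when $m$ is small. We instead use $\Omega_1$ to bound the $\ell^1$ norm of $h$ after its entries near $\Delta$ have been moved onto $\Delta$. The list $\Omega_2$ shows that this move hardly changes $z$, and $\Omega_0$ supplies the Poincaré inequality.

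### 4.1 A strengthened Poincaré inequality

**Lemma 4.2.** *Let $V$ be a complex matrix with row set $I$, $d$ columns, and entries of modulus at most one. Let $k_1,\dots,k_n$ be independent and uniform in $I$. With probability at least $1-\epsilon'$, all $g\in\mathbb C^d$ satisfy*
$$\frac{\|Vg\|_2^2}{|I|}\lesssim\frac1n\sum_{i=1}^n|(Vg)_{k_i}|^2+\frac{\log(2d)\log(2n|I|)+\log(1/\epsilon')}{n}\|g\|_1^2 .$$

*Proof.* It suffices to treat $f=\operatorname{Re}Vg$ with $\|g\|_1=1/2$, since $\operatorname{Im}Vg=\operatorname{Re}V(-ig)$. Let $\phi_1,\dots,\phi_{4d}$ be the real and imaginary parts of the columns, with both signs. For a probability vector $q$ write $f_q=\sum_uq_u\phi_u$. Then $f=f_p$ for some $p$.

Start from the uniform $q$ and run levels $\ell=1,\dots,\ell_0=\lceil\log_2(2n)\rceil$. At level $\ell$, as long as some $k$ has $|f(k)-f_q(k)|>2^{-\ell}$, multiply each $q_u$ by $\exp(\pm2^{-\ell}\phi_u(k))$ and renormalize. The sign is that of $f(k)-f_q(k)$. By Hoeffding's lemma, each update lowers the relative entropy $\sum_up_u\log(p_u/q_u)$ by at least $4^{-\ell}/2$. If $\nu_\ell$ counts the updates in levels $1,\dots,\ell$, it follows that
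$$\sum_\ell4^{-\ell}\nu_\ell\le3\log(4d).\tag{3}$$
Let $I_\ell=\{k:|f_q(k)|\ge2^{1-\ell}\}$, with $q$ taken at the end of level $\ell$. This set contains $\{|f|\ge3\cdot2^{-\ell}\}$ and is contained in $\{|f|\ge2^{-\ell}\}$. Hence
$$\tfrac34\sum_\ell4^{-\ell}\mathbf 1_{I_\ell}\le f^2\le36\sum_\ell4^{-\ell}\mathbf 1_{I_\ell}+9\cdot4^{-\ell_0}.\tag{4}$$

For given $\ell$ and $\nu_\ell=\nu$, at most $(2|I|\ell_0)^\nu$ sets can occur as $I_\ell$, since an update is specified by a row, a sign and a level. The number $Z$ of samples in a fixed set of density $\beta$ satisfies $\mathbb Ee^{-Z}\le e^{-n\beta/2}$. Markov's inequality and a union bound show that, with probability at least $1-\epsilon'$, for all $g$ and $\ell$,
$$\frac{n|I_\ell|}{2|I|}\le\#\{i:k_i\in I_\ell\}+\nu_\ell\log(4|I|\ell_0)+\log(2\ell_0/\epsilon').$$
Multiply by $4^{-\ell}$, sum over $\ell$, and apply (3) and (4). ∎

**Lemma 4.3.** *Let $\lambda=\min\{s/N,(Ms)^{-1/2}\}$. With probability at least $0.99$, all $z\in\mathbb C^N$ satisfy*
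$$\frac{\|z\|_2}{\sqrt N}\lesssim\frac{\|\mathrm Dz\|_1}s+\lambda\|\hat z\|_{\Omega_0}.$$

*Proof.* We have $\|z\|_2^2/N=N^{-2}\sum_{-N/2<k\le N/2}|\hat z(k)|^2$, and $|\hat z(k)|/N\le|\hat h(k)|/(4|k|)$ for nonzero $k$ in this range. So the terms with $|k|>s^2$ contribute $O(\|h\|_1^2/s^2)$. Each residue with $|k|\le M$ occurs at least $\max\{1,M/N\}$ times in $\Omega_0$, so these terms contribute at most $\lambda^2\|\hat z\|_{\Omega_0}^2$.

The remaining terms lie in the bands of Definition 2.1, where $|k|\le2^iM<\min\{2s^2,N\}$. Rounding each $t/N$ to a multiple of $s^{-4}$ changes $\hat h(k)$ there by $O(s^{-2}\|h\|_1)$. We may therefore apply Lemma 4.2 to each band with $d=s^4$ and $\epsilon'=s^{-2}/100$. Using $|\hat h(k)|\le2\pi|k||\hat z(k)|/N$ on the samples, band $i$ contributes at most a constant times
$$\frac1{2^iM}\cdot\frac{2^{i/2}}M\Big(\log^2(s)\|h\|_1^2+\Big(\frac{2^iM}N\Big)^2\|\hat z\|_{\Omega_0}^2\Big)\lesssim2^{-i/2}\Big(\frac{\|h\|_1^2}{s^2}+\lambda^2\|\hat z\|_{\Omega_0}^2\Big),$$
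because $M\ge s\max\{1,\log s\}$. Sum over $i$. ∎

### 4.2 Random dilations

We use the Fejér kernel
$$F_b(x)=\Big(\frac{\sin\pi bx}{b\sin\pi x}\Big)^2=\sum_{|k|<b}\frac1b\Big(1-\frac{|k|}b\Big)e(kx).$$
Its coefficients are nonnegative and sum to one. Direct differentiation gives
$$|F_b^{(i)}(x)|\lesssim b^i(b\langle x\rangle)^{-2}\qquad(i=0,1,2,\ \ \langle x\rangle\ge1/b).\tag{5}$$

**Lemma 4.4.** *With probability at least $0.99$ over $a$, all distinct $j,l\in\Delta$ satisfy $\langle a(j-l)/N\rangle\ge Q^{-1/2}$ and*
$$\mathbb E_\alpha F_b\big(\alpha a(j-l)/N\big)\le2/b\qquad(1\le b\le B),\tag{6}$$
*where $\alpha$ is a uniform odd integer in $[1,2Q]$.*

*Proof.* If $d/N$ has order $n\ge2$ modulo one, then $ad/N$ is uniform on the odd multiples of $1/n$. Hence $\mathbb P(\langle ad/N\rangle<x)\le4x$. Except with probability $8s^2BQ^{-1/2}\le0.01$, each number $ka(j-l)/N$ with $1\le k\le2B$ is therefore an integer or at distance at least $Q^{-1/2}$ from $\mathbb Z$. The case $k=1$ gives the first claim, since $a$ is invertible.

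Let $\vartheta=a(j-l)/N$, which has even order $n$, and let $|k|<b$. If $2k\vartheta\notin\mathbb Z$, a geometric sum gives $|\mathbb Ee(k\alpha\vartheta)|\le Q^{-1/2}\le1/b$. Otherwise $k=un/2$ for an integer $u$, and $e(k\alpha\vartheta)=(-1)^u$. Since the Fejér coefficients decrease in $|k|$, these alternating terms sum to at most $1/b$. ∎

From now on we fix such an $a$. Embed $\mathbb Z_N$ in the torus $\mathbb T^2$ by $\theta(t)=(t/N,at/N)$, and write $|\cdot|$ for the maximum norm on $\mathbb R^2$. For $j\in\Delta$ let
$$U_j=\{t:\ \theta(t)=\theta(j)+\xi_t/L\text{ for some }\xi_t\in[-1,1]^2\}.$$
These sets are disjoint by Lemma 4.4. Call $t$ *far* if it belongs to none of them. Put $w_t=|\xi_t|^2$ on $\bigcup_jU_j$ and $w_t=1$ for far $t$, and define
$$c_j=\sum_{t\in U_j}h_t,\qquad p_j=\sum_{t\in U_j}h_t\xi_t\in\mathbb C^2,\qquad S=\sum_{j\in\Delta}(|c_j|+\|p_j\|_1),\qquad E=\sum_tw_t|h_t|.$$

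### 4.3 Stable gradient recovery at a coarse resolution

**Proposition 4.5.** *With probability at least $0.98$, all $z$ satisfy $E+S\lesssim\Theta$.*

In this subsection, constants in $O(\cdot)$ do not depend on $W$, $C_1$ or $C_2$.

Say that $j\in\Delta$ is *isolated in round $r$* if $\langle\alpha_ra(j-l)/N\rangle\ge W/B$ for all $l\in\Delta\setminus\{j\}$. Let $\mathcal R_j$ be the set of these rounds. We have $F_{Ws}(x)\ge4/\pi^2$ when $\langle x\rangle\le W/B=1/(2Ws)$. So by (6), $j$ fails to be isolated in a given round with probability at most $5/W$. By Hoeffding's inequality, with probability at least $0.99$,
$$|\mathcal R_j|\ge(1-6/W)R\quad\text{for all }j\in\Delta.\tag{7}$$
Fix multipliers $\alpha_r$ satisfying (7). Isolation and (5) give
$$\sum_{j:\,r\in\mathcal R_j}F_B(x-\alpha_raj/N)\le1+O(W^{-2})\le2\qquad\text{for all }x\text{ and }r.\tag{8}$$

For $\theta\in\mathbb T^2$ and $j\in\Delta$, write $\vartheta=\theta-\theta(j)$ and set
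$$H_r(\vartheta)=\tfrac13\big(\cos^2(\pi\gamma^r\cdot\vartheta)+\cos^2(\pi L\vartheta_1/4)+\cos^2(\pi L\vartheta_2/4)\big),$$
$$\Psi_{j,0}(\theta)=\frac1{|\mathcal R_j|}\sum_{r\in\mathcal R_j}F_B(\alpha_r\vartheta_2)H_r(\vartheta),\qquad\Psi_{j,i}(\theta)=\frac{2\sin(\pi L\vartheta_i/2)}{\pi|\mathcal R_j|}\sum_{r\in\mathcal R_j}F_B(\alpha_r\vartheta_2)\quad(i=1,2).$$

**Lemma 4.6.** *With probability at least $0.99$ over the $\gamma^r$, the following hold for all $l\in\Delta$ and $|\xi|\le1$.*

*(i) At $\theta(l)+\xi/L$ we have $0\le\Psi_{l,0}\le1-|\xi|^2/12$, $\Psi_{l,0}=1+O(|\xi|^2)$, and $\Psi_{l,i}=\xi_i+O(|\xi|^2)$ for $i=1,2$.*

*(ii) $\sum_{j\ne l}|\partial\,\Psi_{j,i}(\theta(l)+\xi/L)|=O(1/W)$ for every $i$ and every derivative $\partial$ in $\xi$ of order $0$, $1$ or $2$.*

*(iii) For far $t$ we have $\sum_j\Psi_{j,0}(\theta(t))\le11/12$ and $\sum_{j,i}|\Psi_{j,i}(\theta(t))|=O(1)$.*

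*(iv) If $\rho=\sum_{j,i}u_{j,i}\Psi_{j,i}$ with $|u_{j,i}|\le1$, then $\sum_t\rho(\theta(t))h_t=O(\Theta)$ for all $z$.*

*Proof.* (i) The upper bound follows from $F_B\le1$ and $\sin^2(\pi\xi_i/4)\ge\xi_i^2/4$. The expansions follow from Taylor's formula, since $\alpha_rB\le L/2$ and $|\gamma^r|\le L$.

(ii) In round $r$, the points $\alpha_raj/N$ with $j\ne l$ isolated are $W/B$-separated from each other and from $\alpha_ral/N$. Also $|\alpha_r\xi_2/L|\le1/(2B)$. By (5), their Fejér kernels and the $\xi$-derivatives of these have total size $O(W^{-2})$. The other factors have bounded $\xi$-derivatives. Now sum over $r$, using $|\mathcal R_j|^{-1}\le2/R$.

(iii) The second claim follows from (8). For the first, let $\mathcal F$ be the set of points of $\mathbb T^2$ at distance at least $1/L$ from every $\theta(j)$. For $\theta\in\mathcal F$, the bound for the Dirichlet kernel gives $|\mathbb E\cos(2\pi\gamma^r\cdot\vartheta)|\le1/4$, so $\mathbb EH_r(\vartheta)\le7/8$. By (8), the variables
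$$Z_r(\theta)=\sum_{j:\,r\in\mathcal R_j}F_B\big(\alpha_r(\theta_2-aj/N)\big)H_r(\theta-\theta(j))$$
lie in $[0,2]$ and have means at most $0.88$. They are independent, so their average exceeds $0.9$ with probability at most $e^{-cR}$, for a numerical $c>0$.

This average is a bounded trigonometric polynomial of degree $O(L)$, hence $O(L)$-Lipschitz by Bernstein's inequality. A union bound over a net of $O(L^2)$ points of $\mathcal F$ shows that, for $C_2$ large, it is at most $0.91$ on all of $\mathcal F$ with probability at least $0.99$. By (7), $\sum_j\Psi_{j,0}\le0.91/(1-6/W)\le11/12$ there. Note that this union bound is taken over a net of $\mathbb T^2$, not over $\mathbb Z_N$.

(iv) Expanding the sines and cosines writes $\rho$ as a sum of $7R$ terms $e(\gamma\cdot\theta)\,g_{r,\gamma}(\alpha_r\theta_2)$, with $\gamma$ as in the definition of $\Omega_1$. Each $g_{r,\gamma}$ is a trigonometric polynomial of degree less than $B$, and is $O(1/R)$ everywhere by (7) and (8). By Parseval's identity its coefficients have $\ell^2$ norm $O(1/R)$. Thus $\rho(\theta(t))=\sum_{k\in\Omega_1}v_ke(kt/N)$ with $\|v\|_2=O(R^{-1/2})$. Apply the Cauchy–Schwarz inequality. ∎

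*Proof of Proposition 4.5.* Let $\rho$ be as in (iv). By (ii), the terms of $\rho$ with $j\ne l$ sum on $U_l$ to $\varepsilon_l+\varepsilon_l'\cdot\xi_t+O(w_t/W)$, where $\varepsilon_l$ and $\varepsilon_l'$ are $O(1/W)$ and independent of $t$. Summed against $h$ over all the sets $U_l$, these cross terms contribute $O((S+E)/W)$.

**Step I.** Choose unimodular coefficients with $u_{j,0}c_j=|c_j|$ and $u_{j,i}p_{j,i}=|p_{j,i}|$. Then (i), (iii) and (iv) give $S\le O(\Theta+E+S/W)$. For $W$ large,
$$S=O(E+\Theta).\tag{9}$$

**Step II.** Choose unimodular $u_j$ with $u_jh_j=|h_j|$, and take $\rho=\sum_ju_j\Psi_{j,0}$. By (i) and (iii),
$$\operatorname{Re}\sum_t\rho(\theta(t))h_t\ge\sum_{j\in\Delta}|h_j|-\sum_{t\notin\Delta}\Big(1-\frac{w_t}{12}\Big)|h_t|-O\Big(\frac{S+E}W\Big)=\frac E{12}-G-O\Big(\frac{S+E}W\Big).$$
The left side is $O(\Theta)$ by (iv). Inserting (9) and taking $W$ large gives $E=O(\Theta)$, and then $S=O(\Theta)$. ∎

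### 4.4 Control of the fine scales

Each scale in $\mathcal B$ can be given only $O(s)$ samples. The next lemma makes this possible, at the price of a polynomial factor that will be absorbed later.

**Lemma 4.7.** *With probability at least $0.99$, every vector $g$ supported on $\Delta$ satisfies $\|g\|_1\le3s^2\max_{k\in\Gamma}|\hat g(k)|$.*

*Proof.* It suffices to show that $\|g\|_1\le3s^2$ whenever $\max_\Gamma|\hat g|\le1$. In this proof, absolute values and inequalities of vectors are entrywise. Let $B_i=\lceil4^{-i}B\rceil$. Let $\Phi_i$ be the $\Delta\times\Delta$ matrix with zero diagonal and off-diagonal entries $F_{B_i}(\alpha_i'a(j-l)/N)$. Since the Fejér coefficients sum to one,
$$|g|\le\mathbf 1+\Phi_i|g|.\tag{10}$$

We construct inductively a set $\Delta_i\subset\Delta$, a nonnegative $\Delta\times\Delta_i$ matrix $X$ and a nonnegative vector $v$, depending only on $\alpha_0',\dots,\alpha_{i-1}'$, such that all these $g$ satisfy
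$$|g|\le X|g|_{\Delta_i}+v.\tag{11}$$
We require that the column sums $\omega_l$ of $X$ are at least one, that $\mu:=\sum_l\omega_l\le8^{-i}s$, and that $\|v\|_1\le(3^i-1)s$. Start with $\Delta_0=\Delta$, $X=\mathrm I$ and $v=0$.

Substituting (11) into (10) and keeping the rows in $\Delta_i$ gives
$$|g|_{\Delta_i}\le Y|g|_{\Delta_i}+u,$$
where $Y$ and $u$ are the corresponding rows of $\Phi_iX$ and $\mathbf 1+\Phi_iv$. Put $q=Y^{\mathsf T}\omega$. By (6),
$$\mathbb E\|q\|_1\le2\mu^2/B_i,\qquad\mathbb E(\omega^{\mathsf T}u-\mu)\le2\mu\|v\|_1/B_i .$$
Since $\mu/B_i\le2^{-i}W^{-2}$, Markov's inequality gives
$$\|q\|_1\le\mu/32,\qquad\omega^{\mathsf T}u\le\mu+\|v\|_1,$$
except with probability $66\cdot2^{-i}W^{-2}$.

Let $\Delta_{i+1}=\{l\in\Delta_i:q_l>\omega_l/2\}$ and $T=\Delta_i\setminus\Delta_{i+1}$. Then $\omega_T^{\mathsf T}Y_{T,T}\le\omega_T^{\mathsf T}/2$. So $Z=\sum_{n\ge0}Y_{T,T}^n$ converges and $\omega_T^{\mathsf T}Z\le2\omega_T^{\mathsf T}$. Iterating the inequality on $T$ yields
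$$|g|_T\le Z\big(Y_{T,\Delta_{i+1}}|g|_{\Delta_{i+1}}+u_T\big).$$
Hence (11) holds at stage $i+1$ with
$$X'=X_{\cdot,\Delta_{i+1}}+X_{\cdot,T}ZY_{T,\Delta_{i+1}},\qquad v'=v+X_{\cdot,T}Zu_T .$$
The new column sums lie between $\omega_l$ and $\omega_l+2q_l\le4q_l$, so $\mu'\le\mu/8$. Also $\|v'\|_1\le3\|v\|_1+2s$. This completes the induction.

At stage $i=\lfloor\log_8s\rfloor+1$ we have $\mu<1$. So $\Delta_i$ is empty and $\|g\|_1\le3^is\le3s^2$. The total failure probability is at most $132W^{-2}\le0.01$. ∎

**Proposition 4.8.** *On the events of Proposition 4.5 and Lemma 4.7, all $z$ satisfy*
$$\sum_{j\in\Delta}\sum_{t\in U_j}|h_t|\,\langle(t-j)/N\rangle^{1/2}\lesssim K^{-3}\Theta .$$

*Proof.* For $b\in\pm\mathcal B$ and $t\in U_j$ put $\chi_t=e(b(t-j)/N)$, and define
$$c_j^b=\sum_{t\in U_j}h_t\chi_t,\qquad E_b=E_{-b}=\sum_j\sum_{t\in U_j}|h_t||\chi_t-1|^2 .$$

**Step I: $E_b$ is controlled by linear quantities.** Take unimodular $u_j$ with $u_jh_j=|h_j|$. For $t\in U_j\setminus\{j\}$ let $\beta_t=|h_t|+\operatorname{Re}(u_jh_t)\ge0$. Then
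$$\sum_t\beta_t\le\|\mathrm P_\Delta^\perp h\|_1+\sum_j\operatorname{Re}\,u_j(c_j-h_j)\le G+S\lesssim\Theta .$$
The factor $|\chi_t-1|^2=2-\chi_t-\bar\chi_t$ is at most $4$ and vanishes at $t=j$. Substituting $|h_t|=\beta_t-\operatorname{Re}(u_jh_t)$ therefore gives
$$E_b\lesssim\Theta+\sum_j\big(|c_j^b|+|c_j^{-b}|\big).\tag{12}$$

**Step II: the linear quantities are controlled by the samples.** Each $k\in\Gamma$ has the form $an$ with $|n|\le L$. For $t\in U_j$, let $\chi_t'=e(k(t-j)/N)=e(n\xi_{t,2}/L)$. We have
$$\chi_t\chi_t'=\chi_t+(\chi_t-1)(\chi_t'-1)+(\chi_t'-1),\qquad\chi_t'-1=2\pi in\xi_{t,2}/L+O(w_t).$$
Insert this into $\hat h(k+b)$ and use the Cauchy–Schwarz inequality on the middle term. Far points contribute at most $E$, so
$$\Big|\hat h(k+b)-\sum_je\big((k+b)j/N\big)c_j^b\Big|\lesssim\sqrt{EE_b}+S+E .$$
Since $k+b\in\Omega_2$, we have $|\hat h(k+b)|\le2\sqrt R\,\Theta$. Apply Lemma 4.7 to $g_j=e(bj/N)c_j^b$, and likewise for $-b$. With (12) this gives $E_b\lesssim s^2(\sqrt R\,\Theta+\sqrt{\Theta E_b})$, and hence
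$$E_b\lesssim s^4\sqrt R\,\Theta\lesssim K^5\Theta .$$

**Step III: summing over scales.** For $t\in U_j\setminus\{j\}$, the number $\tau=\langle(t-j)/N\rangle$ lies in $[1/N,1/L]$. Choose $i$ with $y_i\le1/\tau<y_i^{8/7}$. Then $b=\lfloor y_i/2\rfloor\in\mathcal B$ satisfies $\tau^{1/8}/4\le b\tau\le1/2$. For this $b$,
$$|\chi_t-1|^2\ge16(b\tau)^2\ge\tau^{1/4}\ge L^{1/4}\tau^{1/2}.$$
The sum in the statement is thus at most $L^{-1/4}\sum_{b\in\mathcal B}E_b\lesssim K^{-9}\cdot K\cdot K^5\Theta$. ∎

### 4.5 Proofs of Theorem 2.2 and Theorem 2.3

*Proof of Proposition 4.1.* The events above hold together with probability at least $0.95$. For $t\in U_j$, let $f_t$ be the signed indicator of the short arc between $j$ and $t$ for which $\mathrm Df_t=\mathbf 1_{\{t\}}-\mathbf 1_{\{j\}}$. Then $\|f_t\|_2/\sqrt N=\langle(t-j)/N\rangle^{1/2}$. Put $f=\sum_j\sum_{t\in U_j}h_tf_t$.

The vector $\mathrm D(z-f)$ equals $c_j$ at $j\in\Delta$, equals $h_t$ at far $t$, and vanishes elsewhere. By Propositions 4.5 and 4.8,
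$$\|\mathrm D(z-f)\|_1\le S+E\lesssim\Theta,\qquad\|f\|_2/\sqrt N\lesssim K^{-3}\Theta .$$
Since $|\hat f(k)|\le\sqrt N\|f\|_2$ and $\lambda\le s/N$,
$$\lambda\|\hat f\|_{\Omega_0}\lesssim s\sqrt M\,K^{-3}\Theta\lesssim\Theta/s .$$
Since $\lambda\le1/(s\sqrt R)$, also $\lambda\|\hat z\|_{\Omega_0}\le\Theta/s$. Lemma 4.3, applied to $z-f$, now gives $\|z\|_2/\sqrt N\lesssim\Theta/s$.

Suppose that $K=N^2$. Then $L>N$, so $U_j=\{j\}$ and $\|h\|_1=S+E\lesssim\Theta$. Let $I$ be the auxiliary list in the definition of $\Omega_3$. By Hoeffding's inequality, except with probability $4Ne^{-M/4}\le0.01$, the average of $e(kd/N)$ over $k\in I$ has modulus at most $1/M$ for all $d\ne0$. The average of $|\hat h(k)|^2$ over $I$ is then at least $\|h\|_2^2-\|h\|_1^2/M$. Lemma 4.2, with $N$ columns and $\epsilon'=0.01$, gives
$$\|h\|_2^2\lesssim\frac{\|\hat h\|_{\Omega_3}^2+\log(N)\log(M)\|h\|_1^2}M\lesssim\frac{\log M}s\,\Theta^2.\qquad∎$$

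*Proof of Theorems 2.2 and 2.3.* Now $\Omega$ consists of $n=\lceil8\log\epsilon^{-1}\rceil$ basic patterns, so $m=nm_0$. By Hoeffding's inequality, at least half of them satisfy Proposition 4.1, except with probability $e^{-n/8}\le\epsilon$.

Let $z=x^\sharp-x$. Feasibility gives $\|\hat z\|_\Omega^2\le4m\delta^2$. So one of the successful patterns, $\Omega'$, has $\|\hat z\|_{\Omega'}^2\le8m_0\delta^2\lesssim sR\delta^2$. The inequality $\|x^\sharp\|_{TV}\le\|x\|_{TV}$ and the triangle inequality give $G\le2\|\mathrm P_\Delta^\perp\mathrm Dx\|_1$. For $\Omega'$ we therefore have
$$\Theta\lesssim\|\mathrm P_\Delta^\perp\mathrm Dx\|_1+\delta\sqrt s .$$
All the claims follow from Proposition 4.1, together with $M\le m$ and $\|h\|_2\le\|h\|_1$. ∎

### 4.6 Proof of Theorem 2.4

**Step I: a random signal.** Put $n_0=m+1$ and $q=100n_0^2$. Let $x^t$ be the indicator of $\{t+1,\dots,t+N/2\}$. Let $\varphi^\tau$ be the mean zero vector with gradient $\mathbf 1_{\{\tau\}}-N^{-1}\mathbf 1$. For a *level* $\eta>0$, define
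$$x=x^t+v,\qquad v=\sum_{i=1}^qg_i\varphi^{\tau_i}.$$
Here $t$ and the $\tau_i$ are uniform in $\mathbb Z_N$, the $g_i$ are uniform in the centred complex square of side $1000\sqrt{n_0}\,\eta$, and all are independent. With $T=2\cdot10^5n_0^{5/2}$,
$$\max\{\sigma_2(x),\|v\|_\infty\}\le\|v\|_{TV}\le T\eta .$$

Fix a list $\Omega$ and a deterministic method. Let $k_1=1,k_2,\dots,k_n$ be the distinct nonzero residues in $\Omega\cup\{1\}$, so that $n\le n_0$. The mean of $x$ is always $1/2$, so the data are determined by the numbers $\widehat{\mathrm Dx}(k_l)$. The matrix $V=(e(k_l\tau_i/N))_{l,i}$ satisfies $\mathbb E\|q^{-1}VV^*-\mathrm I\|_F^2\le n^2/q$. Hence $VV^*\succeq(q/2)\mathrm I$ with probability at least $0.96$.

Suppose that this holds, and that $d\in\mathbb Z_N$ satisfies
$$\max_l\langle k_ld/N\rangle\le\eta.\tag{13}$$
Replacing $t$ by $t+d$ changes each $\widehat{\mathrm Dx}(k_l)$ by at most $4\pi\eta$. This change equals $Vg'$ for some $g'$ with $\|g'\|_1\le4\pi\eta\sqrt{2n}$. Translation by $g'$ changes the probability of any event for $(g_i)$ by at most $0.03$. Given the $\tau_i$, the laws of the data for $t$ and for $t+d$ are therefore this close.

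In the norm of (i) or the seminorm of (ii), a successful reconstruction lies within $(C_0+1)T\eta$ of $x^t$. Call the level *bad* if some $d$ satisfies (13) while $x^t$ and $x^{t+d}$ are more than twice that distance apart. The two success probabilities then sum to at most $1.03$. Averaging over $t$ and the $\tau_i$, the success probability at a bad level is less than $0.6$.

**Step II: proof of (ii).** Take $\eta=2N^{-1/n_0}$. By averaging, some fixed list and deterministic method succeed with probability at least $0.9$ on our random signal. The pigeonhole principle gives $d\ne0$ satisfying (13), and $\|\mathrm Dx^t-\mathrm Dx^{t+d}\|_2\ge2$. The level is not bad, so $(C_0+1)T\eta\ge1$. This is (ii).

**Step III: few levels are good in (i).** We have $\|x^t-x^{t+d}\|_2^2/N=2\langle d/N\rangle$. Put $A_0=2(C_0+1)^2T^2$. At a level that is not bad,
$$\text{(13) implies }\langle d/N\rangle\le A_0\eta^2.\tag{14}$$
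We may assume that $m\le\log\log N$. Let $u=\log(2A_0n_02^{n_0^3})=O(\sqrt{\log N})$, and consider the levels $\eta_r=\exp(-2^r)$ for integers $r$ with
$$2u\le2^r\le(\log N)/n_0-n_0 .$$
There are $\gtrsim\log\log N$ of them. Choose the level uniformly among these. By averaging, fix a list and a deterministic method with success probability at least $0.9$. At least three quarters of the levels are then not bad. It remains to show that at most $4n$ levels satisfy (14).

The lattice $\Lambda=\mathbb Z^n+\mathbb Z\,(k_1,\dots,k_n)/N$ has determinant $1/N$. Every lattice of rank $n$ has a basis $b_1,\dots,b_n$ with $\prod_j\|b_j\|_2\le2^{n^2}\det\Lambda$; see [11, Proposition 1.6]. The dual basis vectors $b_j^*$ are integral because $\Lambda\supset\mathbb Z^n$. Hadamard's inequality gives $\|b_j^*\|_2\le2^{n^2}/\|b_j\|_2$.

Let $\eta=\eta_r$ satisfy (14), and let $I=\{j:\|b_j\|_2\le\eta\}$. This set is nonempty, since $\min_j\|b_j\|_2\le2^nN^{-1/n}\le\eta$. For $j\in I$, the lattice vector $\lfloor\eta/\|b_j\|_2\rfloor\,b_j$ has length between $\eta/2$ and $\eta<1/2$. By (14) its first coordinate is at most $A_0\eta^2$ in modulus. So the first coordinate of $b_j$ satisfies
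$$0<|b_{j,1}|\le2A_0\eta\|b_j\|_2 .$$
It is nonzero because a vector of $\Lambda$ with first coordinate zero is integral, whereas $0<\|b_j\|_2<1$.

The first unit vector is $\mathbf e_1=\sum_jb_{j,1}b_j^*$. Its distance from the span of $\{b_j^*:j\notin I\}$ is therefore positive and at most $2A_0\eta\,n2^{n^2}$. Linearly independent integer vectors have Gram determinant at least one, so
$$1\le2A_0\eta\,n2^{n^2}\prod_{j\notin I}\frac{2^{n^2}}{\|b_j\|_2}.$$
Put $\ell_j=\log(1/\|b_j\|_2)$. Taking logarithms and using $u\le2^{r-1}$ gives
$$\frac12\le\sum_{j:\ 0<\ell_j<2^r}2^{-r}\ell_j .$$
When this is summed over $r$, each $j$ contributes at most $2$. Hence at most $4n$ levels satisfy (14), and $m\gtrsim\log\log N$. ∎

## 5 Concluding remarks

In one dimension, total variation minimization attains the error $\delta/\sqrt s+\|\mathrm P_\Delta^\perp\mathrm Dx\|_1/s$, with no logarithmic loss, from $O(s\log s+s\log\log N)$ Fourier samples. For fixed $s$ this number has optimal order among all Fourier sampling schemes and all reconstruction methods. Stable recovery of the signal thus needs far fewer samples than stable recovery of its gradient.

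Several points remain open. Our lower bound settles the dependence on $N$, but not the joint dependence on $s$ and $N$. The $\ell^2$ gradient estimate of Theorem 2.3 still contains a factor of at most $\sqrt{\log m}$. We have not treated images, and we have made no attempt to make the constants in Definition 2.1 practical.
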